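# CTL\*-Constrained Steady-State Synthesis of Stochastic-Update Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies for Markov decision processes (MDP) can be synthesized under a combination of LTL, steady-state and long-run reward constraints. Such constraints cannot say that something holds on every run, or that some behaviour always remains available. We add these branching-time requirements and decide the resulting problem exactly, with no tolerance on the thresholds, for policies with countable, stochastically updated memory. A specification consists of any number of probability, steady-state and reward thresholds, together with a formula of CTL\* extended by the quantifiers "almost surely" and "with positive probability". Thresholds may also occur inside the formula, even under "always", provided that they are prefix-independent and guarded by an existential next-step operator. The problem is 2EXPTIME-complete, as for LTL alone, and takes polynomial time for every fixed formula. The algorithm combines progress measures with a recursion on faces of the steady-state polytope. As a consequence, satisfiability of CTL\* with the two probabilistic quantifiers is 2EXPTIME-complete, improving the known 3NEXPTIME ∩ co-3NEXPTIME bound.

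## 1 Introduction

**Markov decision processes** (MDP) describe an agent whose actions have random outcomes. A policy turns an MDP into a Markov chain, and the synthesis problem asks for a policy whose chain meets a specification. Křetínský [2021] solved this problem for a conjunction of three kinds of requirement: a probability threshold for a formula of Linear Temporal Logic (LTL), bounds on steady-state frequencies, and a bound on the long-run average (LRA) reward. His solution is a single linear programme, and he left the combination with branching-time logics as future work.

**Branching-time properties.** All three requirements concern the distribution of runs as seen from the initial state. A designer may also want guarantees in every reachable situation. Consider

$$\mathbf{SS}_{\ge 0.7}\,\mathit{busy}\ \wedge\ \mathbf{AG}(\mathit{req}\to\mathbf F\,\mathit{grant})\ \wedge\ \mathbf{AG}\,\mathbf{EF}\,\mathbf{EX}\,\mathbf{SS}_{\ge0.9}\,\mathit{idle}.$$

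The first conjunct asks that a server be busy at least 70% of the time. The second asks that every request be granted on every run, including runs of probability zero. The third asks that it always be possible to reach a regime in which the server is idle at least 90% of the time.

These conjuncts cannot be treated separately. Keeping an option open costs a positive amount of probability, which a tight threshold may not allow. Moreover, the third conjunct requires a threshold to hold at infinitely many points of the play, and each of these points has its own options to keep open.

**Our contribution.** We decide such specifications for *stochastic-update* policies, the model of Brázdil et al. [2014] that Křetínský [2021] also uses to construct his solutions. Formulae are evaluated on the induced chain, whose locations include the memory. For linear-time specifications this model is equivalent to that of history-dependent policies. For branching time it is more permissive (Example 1).

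The idea is the following. If the thresholds can be met in the relative interior of the polytope of achievable values, then any sufficiently rare detour can be compensated exactly. Otherwise, the policy has to optimize some linear combination of the objectives from that point on. The second case removes a dimension for the rest of the run, so the number of objectives bounds the depth of the resulting recursion.

Our results can be summarized as follows:

- For stochastic-update policies, exact synthesis under probability, steady-state and LRA thresholds, together with CTL\* extended by $\mathbf P_{=1}$ and $\mathbf P_{>0}$, is 2EXPTIME-complete. It takes polynomial time for a fixed formula. Prefix-independent thresholds may be nested to any depth under the guard $\mathbf{EX}$ (Theorem 2).
- For the same specifications and policies, the supremum of the reward is rational and computable, and it is decidable whether it is attained (Corollary 1).
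- Satisfiability of the reward-free part of this logic over countable Markov chains is 2EXPTIME-complete (Corollary 2).
- For a fragment that includes sure LTL, $\mathbf{AG\,EF}\,p$ and top-level thresholds, the synthesis results also hold for history-dependent policies (Corollary 3).

### 1.1 Related Work

*Steady-state synthesis* was studied by Akshay et al. [2013], Velasquez [2019] and Atia et al. [2020], and combined with LTL by Křetínský [2021]. The linear programmes for multiple objectives come from [Etessami et al., 2008; Brázdil et al., 2014; Chatterjee et al., 2017]. Our Lemma 2 adapts them. None of these works treats branching time.

*Branching-time synthesis* for history-dependent policies is undecidable for PCTL [Brázdil et al., 2006] and decidable for qualitative PECTL\* [Brázdil et al., 2008]. Baumgartner et al. [2017] treat PCTL\* with the memory fixed in advance. Fournier and Gimbert [2018] study the logic CTL\*$[\exists,\forall,\mathbb P_{>0},\mathbb P_{=1}]$, which is our logic without thresholds, and place its satisfiability problem in 3NEXPTIME ∩ co-3NEXPTIME.

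*Sure objectives* have been combined with one mean payoff [Almagor et al., 2016], with one probability threshold [Berthon et al., 2017], and with other unnested qualitative objectives [Berthon et al., 2020]. We borrow from this line of work the use of deadlines with a fallback policy. The closest result is that of Berthon et al. [2024], who decide one sure parity objective with several non-strict thresholds for reaching sinks. They alternate between restricting the MDP to a face of the Pareto polytope and removing losing states. Our Lemma 4 extends their restriction step, a form of facial reduction [Borwein and Wolkowicz, 1981], to long-run frequencies. Their specifications have no nested quantifiers or nested thresholds.

We also use signatures [Streett and Emerson, 1989] and progress measures [Jurdziński, 2000]. Interruptible witnesses for existential requirements are familiar from obliging games [Chatterjee et al., 2010; Hausmann and Piterman, 2024].

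## 2 Preliminaries

### 2.1 Basic Definitions

We write $\operatorname{ri}Z$ for the interior of a convex set $Z$ relative to its affine hull.

**Markov decision processes.** An MDP is a tuple $\mathcal G=(S,A,\mathit{Act},\delta,\hat s,\nu)$. It has finite sets $S$ of states and $A$ of actions, and the sets $\mathit{Act}(s)$ of enabled actions partition $A$. Each action $a$ has a rational distribution $\delta(a)$ on $S$. The initial state is $\hat s$, and $\nu:S\to2^{Ap}$ is the labelling.

**Policies and plays.** A stochastic-update policy has a countable memory with a fixed initial element. It draws an action depending on the state and the memory, observes the successor state, and then draws a new memory element. We identify the policy with the chain it induces on pairs of a state and a memory element.

Formally, a *play* consists of a countable set $L$ of locations, a root from which all locations are reachable, a map $\mathrm{st}:L\to S$, and distributions $P(\ell)$ on $\mathit{Act}(\mathrm{st}(\ell))\times L$ such that

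$$\sum_{\mathrm{st}(\ell')=s}P(\ell)(a,\ell')=\delta(a)(s)\sum_{\ell'}P(\ell)(a,\ell')\qquad\text{for all }\ell,a,s.\tag{1}$$

Every play is induced by a policy with memory $L$. We say that $\ell$ lies *over* $\mathrm{st}(\ell)$, and that a play is *from* the state of its root. A *history-dependent* policy is a play whose locations are the finite paths of $\mathcal G$ that have positive probability.

We write $\ell\xrightarrow a\ell'$ if $P(\ell)(a,\ell')>0$. A *run* is an infinite sequence of consecutive transitions. The measure on runs from $\ell$ is $\mathbb P_\ell$, and $L_t,S_t,A_t$ denote the location, state and action at time $t\ge0$. Condition (1) is linear, so distributions of locations over the same state may be mixed.

A play is *tame* if it is finitely branching and the frequency of each action converges on almost every run.

**End components and flows.** An *end component* (EC) is a nonempty set $D$ of actions such that every successor of an action in $D$ enables an action in $D$, and the resulting graph is strongly connected. Almost surely, the set $\mathrm{Inf}$ of actions used infinitely often is an EC [de Alfaro, 1997].

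A *flow* is a vector $x\in\mathbb R_{\ge0}^A$ with $\sum_a x_a\delta(a)(s)=\sum_{a\in\mathit{Act}(s)}x_a$ for all $s$. It is *on* $D$ if it vanishes outside $D$. We put $|x|=\sum_ax_a$, and $r(x)=\sum_ax_ar(a)$ for a reward function $r$.

**Parity conditions.** A sequence of priorities satisfies the *parity condition* if the largest priority occurring infinitely often is even. An LTL formula of size $n$ can be translated, in time $2^{2^{O(n)}}$, into a deterministic parity automaton with $2^{O(n)}$ priorities [Vardi and Wolper, 1994; Piterman, 2007].

### 2.2 Specifications

State formulae $\Phi$, path formulae $\psi$ and *thresholds* $\gamma$ are given by

$$\begin{aligned}
\Phi&::=p\mid\neg p\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\mathbf A\psi\mid\mathbf E\psi\mid\mathbf P_{=1}\psi\mid\mathbf P_{>0}\psi\mid\mathbf{EX}(\Phi\wedge\Gamma)\\
\psi&::=\Phi\mid\psi\wedge\psi\mid\psi\vee\psi\mid\mathbf X\psi\mid\psi\,\mathbf U\,\psi\mid\psi\,\mathbf R\,\psi\\
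\gamma&::=\mathbf{Pr}_{\rhd q}\,\psi\mid\mathbf{SS}_{\rhd q}\,\Phi\mid\mathbf{LRA}_{\rhd q}\,r.
\end{aligned}$$

Here $\Gamma$ is a finite conjunction of thresholds, $\rhd\in\{\ge,>\}$, $q\in\mathbb Q$ and $r:A\to\mathbb Q$. Path formulae have their usual meaning, with $\mathbf R$ the dual of $\mathbf U$ and with the abbreviations $\mathbf F$ and $\mathbf G$.

A location satisfies $\mathbf A\psi$, $\mathbf E\psi$, $\mathbf P_{=1}\psi$ or $\mathbf P_{>0}\psi$ if $\psi$ holds, respectively, on all runs from it, on some run, almost surely, or with positive probability. It satisfies $\mathbf{EX}(\Phi\wedge\Gamma)$ if some successor location satisfies $\Phi$ and $\Gamma$. At a location $\ell$, the three thresholds mean

$$\mathbb P_\ell[\psi]\rhd q,\qquad \liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb P_\ell[L_t\models\Phi]\rhd q,\qquad \mathbb E_\ell\Big[\liminf_{T\to\infty}\frac1T\sum_{t<T}r(A_t)\Big]\rhd q.$$

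A *branching long-run specification* is a conjunction $\Phi_0\wedge\Gamma_0$, subject to one restriction. If $\mathbf{Pr}_{\rhd q}\psi$ belongs to the conjunction $\Gamma$ of a subformula $\mathbf{EX}(\Phi\wedge\Gamma)$, then $\psi$ must be a positive Boolean combination of formulae $\mathbf{GF}\psi'$ and $\mathbf{FG}\psi'$. Thus nested thresholds measure prefix-independent quantities. The conjuncts of $\Gamma_0$ may use any path formula.

Formulae without thresholds are closed under negation by duality, so CTL\* and qualitative PCTL\* are included. An upper bound $u$ on the frequency of $p$ is written $\mathbf{SS}_{\ge1-u}\neg p$. The specifications of Křetínský [2021] are therefore instances of $\Gamma_0$.

## 3 Problem Statement and Examples

> **Branching steady-state synthesis.** Given an MDP $\mathcal G$ and a branching long-run specification $\Phi_0\wedge\Gamma_0$, decide whether there is a stochastic-update policy, that is, a play from $\hat s$, whose root satisfies $\Phi_0\wedge\Gamma_0$.

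We write $n$ for the number of symbols of the specification. The size $|\mathcal G|\ge2$ includes the binary encodings of all probabilities, rewards and bounds $q$.

**Example 1.** The initial state leads to a state in which the policy chooses between two sinks, exactly one of which is labelled $p$. Consider

$$\mathbf{AX}(\mathbf{AX}\,p\vee\mathbf{AX}\,\neg p)\wedge\mathbf{SS}_{\ge1/2}\,p\wedge\mathbf{SS}_{\ge1/2}\,\neg p.$$

A history-dependent policy must choose deterministically and therefore fails. A stochastic-update policy succeeds by storing a fair coin during the first step. △

**Example 2.** In state $s$, action $a$ leads to $s$ or to a sink $t$ with probability $1/2$ each, and action $b$ leads to another sink. The specification $\mathbf{AF}\,\neg s\wedge\mathbf{SS}_{\ge q}\,t$ is satisfiable for every $q<1$: try $a$ often enough and then play $b$. For $q=1$ the action $b$ is forbidden, so some run stays in $s$ forever. The feasible bounds thus need not form a closed set. △

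**Example 3.** State $s$ is labelled $\mathit{up}$. It has a self-loop and an action $b$ leading to an unlabelled sink. Consider

$$\mathbf{AG\,EF}\,\neg\mathit{up}\ \wedge\ \mathbf{AG}(\mathit{up}\to\mathbf{EX}\,\mathbf{SS}_{\ge q}\,\mathit{up}).$$

For $q=1$, a location meeting the nested threshold never plays $b$ afterwards, which contradicts the first conjunct. For $0<q<1$, it suffices to play $b$ at time $t$ with probability $(1-q)2^{-t-1}$. Unbounded memory is necessary, since a finite chain satisfying the first conjunct reaches the sink almost surely. △

## 4 CTL\*-Constrained Steady-State Policy Synthesis

We first replace the formula by conditions on a product MDP.

**Arenas.** An *arena* $H$ is a finite MDP with state set $V$, in which a state may have no actions, equipped with:

- two priority functions $\pi_0,\pi_1:A\to\{0,\dots,d\}$, where $d\ge1$;
- a reward $r:A\to\mathbb Q^k$ and a set $B\subseteq A$ of actions that may have positive frequency;
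- for each state $v$, a *target* $K_v\subseteq\mathbb R^k$ given by finitely many rational linear inequalities, strict or non-strict;
- for each state, finitely many *existential* and *positive obligations*, each a language of action sequences given by a deterministic parity automaton.

Frequencies need not converge in an arbitrary play. We therefore fix a non-principal ultrafilter on $\mathbb N$ and write $\operatorname{Lim}$ for the limit along it. This is a linear operation that selects a limit point of every bounded sequence. It is used only in proofs. Put

$$\mathrm{freq}_\ell(a)=\operatorname*{Lim}_T\frac1T\sum_{t<T}\mathbb P_\ell[A_t=a],\qquad \mathrm{val}(\ell)=r(\mathrm{freq}_\ell).$$

The *value* of a play is that of its root. A location $\ell$ is *on target* if $\mathrm{val}(\ell)\in K_{\mathrm{st}(\ell)}$.

A play is *admissible* if both parity conditions hold almost surely and the frequency vector of the root vanishes outside $B$. A *solution* is an admissible play such that:

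- **(S1)** every run satisfies the parity condition $\pi_0$;
- **(S2)** from each location $\ell$, every existential obligation of $\mathrm{st}(\ell)$ holds on some run, and every positive obligation holds with positive probability;
- **(S3)** the root is on target, and every transition $\ell\xrightarrow a\ell'$ has a *sibling* $\ell\xrightarrow a\ell''$ such that $\mathrm{st}(\ell'')=\mathrm{st}(\ell')$ and $\ell''$ is on target.

If a path of probability $p>0$ leads from $\ell$ to $\ell'$, then $p\cdot\mathrm{freq}_{\ell'}\le\mathrm{freq}_\ell$. Hence admissibility passes to the subplay rooted at any location. The subplay of a solution rooted at an on-target location is again a solution.

**Lemma 1.** *From $\mathcal G$ and a branching long-run specification one can construct, in time $|\mathcal G|^{O(1)}2^{2^{O(n)}}$, an arena with $k\le n$ and $d=2^{O(n)}$, and a set of initial states without incoming transitions, with the following properties.*

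1. *A policy satisfying the specification yields a solution from an initial state.*
2. *A tame solution from an initial state yields a tame policy satisfying the specification.*

*The bounds in the conjuncts of $\Gamma_0$ affect only the targets of the initial states.*

The proofs of Lemmas 1–4 are in Appendix A.

**The polytope of values.** An EC is *accepting* if its largest priority is even for both $\pi_0$ and $\pi_1$. The union of two accepting ECs that share a state is an accepting EC. The maximal ones thus form a family $\mathcal C$ with disjoint state sets. It is computed in polynomial time by repeatedly finding the maximal ECs and deleting, in each, the actions of largest priority whenever that priority is odd.

Let $\mathrm{Val}(H,u)$ be the set of values of admissible plays from $u$. It ignores (S1)–(S3) and is described by the usual policy-flow constraints.

> **Figure 1: Linear constraints for admissible plays from $u$.** All variables $y_a,y_s,x_a$ are non-negative.
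>
> 1. For each state $s$: $\ \mathbf 1_u(s)+\sum_ay_a\delta(a)(s)=\sum_{a\in\mathit{Act}(s)}y_a+y_s$.
> 2. $y_s=0$ if $s$ belongs to no member of $\mathcal C$.
> 3. For each $C\in\mathcal C$: $\ \sum_{s\text{ in }C}y_s=\sum_{a\in C}x_a$.
> 4. $x$ is a flow on $B\cap\bigcup\mathcal C$.

**Lemma 2.**

*(a) In an admissible play, every $D$ with $\mathbb P[\mathrm{Inf}=D]>0$ is an accepting EC with a nonzero flow on $D\cap B$.*

*(b) Let $x$ be a nonzero flow on an EC $D$. From every state of $D$ there is a tame play with frequency vector $x/|x|$ that uses only actions of $D$ and has $\mathrm{Inf}=D$ almost surely.*

*(c) $\mathrm{Val}(H,u)$ is the polytope of all $r(x)$ with $(x,y)$ satisfying Figure 1. Each of its points is the value of a tame admissible play that almost surely commits to some $C\in\mathcal C$ and then continues as in (b).*

The next two lemmas deal with targets that meet this polytope only in its relative boundary.

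**Lemma 3.** *Let $Z=\mathrm{Val}(H,u)$ and let $K$ be a target. In polynomial time one can determine which of the following holds:*

*(i) $Z\cap K=\emptyset$;  (ii) $\operatorname{ri}Z\cap K\ne\emptyset$;  (iii) neither.*

*In case (iii), one can also compute $\lambda\in\mathbb Q^k$ such that $z\mapsto\lambda\cdot z$ is not constant on $Z$ and attains its maximum over $Z$ at every point of $Z\cap K$.*

**Lemma 4.** *Given $H$ and $\lambda\in\mathbb Q^k$, one can compute in polynomial time an arena $H^\lambda$, obtained by deleting actions and shrinking $B$, with the following property. From each state $u$, the admissible plays of $H^\lambda$ are exactly those admissible plays of $H$ whose value maximizes $\lambda$ over $\mathrm{Val}(H,u)$.*

**Progress measures.** A *measure* is a tuple $m=(m_i)$ indexed by the odd $i\le d$, with entries in $\{0,\dots,|V|-1\}$. Measures are ordered lexicographically, with larger indices more significant. We add a greatest element $\top$.

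Write $m'\prec_i m$ if, after discarding the indices below $i$, we have $m'\le m$ for even $i$ and $m'<m$ for odd $i$. The relation never holds for $m'=\top$. It follows from the definition that

$$m''\prec_j m'\prec_i m\quad\Longrightarrow\quad m''\prec_{\max(i,j)}m.\tag{2}$$

Let $\mu$ assign a measure or $\top$ to each state, and let $\mu(v)\neq\top$. The *local arena* $H_v$ has the states

$$(u,i)\in V\times\{0,\dots,d\}\quad\text{with}\quad\mu(u)\prec_i\mu(v).$$

At $(u,i)$, an action $a\in\mathit{Act}(u)$ leads to $(u',\max(i,\pi_0(a)))$ with probability $\delta(a)(u')$. It is available only if all its successors are states of $H_v$. Priorities, rewards, $B$, targets and obligations are inherited from $H$. We put $Z_v=\mathrm{Val}(H_v,(v,0))$.

> **Figure 2: The procedure Solve$(H)$.**
>
> Give every state the least measure. While some $v$ with $\mu(v)\ne\top$ fails one of the tests below, replace $\mu(v)$ by the next element of the order. Then return $\{v\mid\mu(v)\ne\top\}$.
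>
> **(T1)** For each existential obligation of $v$, some run of $H_v$ from $(v,0)$ satisfies both the obligation and $\pi_0$.
>
> **(T2)** For each positive obligation of $v$, the product of $H_v$ with its automaton, started at $(v,0)$, has a reachable EC $D$ such that the largest priority of $D$ is even for $\pi_0$, for $\pi_1$ and for the automaton, and there is a nonzero flow on $D\cap B$.
>
> **(T3)** Apply Lemma 3 to $Z_v$ and $K_v$. In case (i), fail. In case (ii), pass. In case (iii), pass if and only if $(v,0)\in\mathrm{Solve}((H_v)^\lambda)$.

**Theorem 1.** *For every arena $H$, the procedure $\mathrm{Solve}(H)$ terminates with recursion depth at most $k$. Moreover:*

1. *Every state from which there is a solution is returned.*
2. *From every returned state there is a tame solution.*

*Proof sketch.* The full proof is in Appendix B. Each recursive call makes one more independent linear function of the value constant on all the polytopes $\mathrm{Val}$, which bounds the depth.

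For part 1, signatures of actual solutions give an upper bound that $\mu$ never passes. This argument does not require the tests to be monotone in $\mu$.

For part 2, we fix in advance a value $z_v\in Z_v\cap K_v$ for every returned state. From $v$, the policy mixes plans for the vertices of $Z_v$ with witnesses for the obligations of $v$. At each step it may hand over to the policy of the current state. By (2), handing over keeps the value inside $Z_v$. If $z_v\in\operatorname{ri}Z_v$, the mixing weights can therefore absorb the error exactly. In the remaining case, the recursive call supplies the policy. ∎

**Theorem 2.** *Branching steady-state synthesis, for stochastic-update policies and the specifications of Section 2.2, is decidable in time $|\mathcal G|^{2^{O(n)}}$ and is 2EXPTIME-complete. Every satisfiable instance has a tame satisfying policy.*

*Proof.* By Lemma 1 and Theorem 1, the instance is satisfiable exactly when Solve returns an initial state, and then a tame policy exists. The complexity bounds are proved in Section 5. ∎

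**Corollary 1.** *For a satisfiable instance and a reward function, the supremum of the expected LRA reward over the satisfying stochastic-update policies is rational. It can be computed, and its attainment decided, in time $|\mathcal G|^{2^{O(n)}}$.*

*Proof.* Add the reward to $\Gamma_0$ with a trivial bound. By Lemma 1 and Theorem 1, we need the supremum of its coordinate over the solutions from initial states. Treat each initial state $v$ separately. Put $K=K_v$, replace the target of $v$ by $\mathbb R^k$, and repeat the following steps.

1. Compute $W=\mathrm{Solve}(H)$. Discard $v$ if $v\notin W$. Otherwise delete all actions with a successor outside $W$.
2. Apply Lemma 3 to $Z=\mathrm{Val}(H,v)$ and $K$. In case (i) discard $v$, in case (ii) stop, and in case (iii) replace $H$ by $H^\lambda$.

By (S3), solutions visit only states of $W$. Together with Lemma 4, this shows that the loop preserves all solutions from $v$ with value in $K$. It has at most $k+1$ rounds by the argument of Appendix B.1.

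When the loop stops, every $z\in\operatorname{ri}Z\cap K$ is the value of a tame solution. To see this, apply the construction of Appendix B.3 with $H$ in place of all local arenas, $v$ as the only open state, and $z_v=z$. The witnesses exist because $v\in W$, and the other states of $W$ have tame solutions by Theorem 1. No progress measure is needed, since $v$ has no incoming transitions and a run therefore hands over at most once.

The set $\operatorname{ri}Z\cap K$ is dense in $Z\cap\overline K$, so the supremum is the optimum of a linear programme. Attainment is decided by Theorem 2 with this optimum as the bound. ∎

## 5 Complexity

A call of Solve on an arena with $m$ states makes at most $m^{d+1}$ increments, with at most $m$ states tested between consecutive increments. Apart from the recursive call, each test takes polynomial time. Indeed, (T1) and (T2) use the component refinement of Section 4, for graphs and MDP respectively, and the rest is linear programming.

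Each level of recursion multiplies the numbers of states and actions by at most $d+1$. The numbers in the arena do not grow, since $\lambda$ is used only to delete actions and shrink $B$. The total time is therefore

$$\big(|H|\,(d+1)^k\big)^{O(d(k+1))}.$$

Substituting the bounds of Lemma 1 gives $|\mathcal G|^{2^{O(n)}}$. This is polynomial for a fixed formula, even if its numerical bounds are part of the input.

Deciding whether some policy satisfies an LTL formula almost surely is 2EXPTIME-hard [Courcoubetis and Yannakakis, 1995]. That question depends only on the distribution of runs, so it is the same for both policy models. This completes the proof of Theorem 2.

**Corollary 2.** *Satisfiability over countable Markov chains is 2EXPTIME-complete for branching long-run specifications without $\mathbf{LRA}$. The same holds for CTL\*$[\exists,\forall,\mathbb P_{>0},\mathbb P_{=1}]$.*

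*Proof.* Take the MDP with state set $2^{Ap}$ and a deterministic action from each state to each state. Its plays are exactly the rooted countable labelled Markov chains. Its size is $2^{O(n)}$, so applying Theorem 2 to every initial state takes doubly exponential time. Hardness holds already for CTL\* [Vardi and Stockmeyer, 1985]. A satisfiable CTL\* formula has a countable model, whose edges can be given arbitrary positive probabilities. ∎

## 6 Discussion

Example 1 shows that the policy model matters in general. For a useful fragment it does not. Call a state formula *existential* if it contains no thresholds and its only quantifiers are $\mathbf E$ and $\mathbf P_{>0}$.

**Corollary 3.** *Let $\Phi_0$ be a conjunction of existential formulae and formulae $\mathbf A\psi$ and $\mathbf P_{=1}\psi$. Suppose that all state formulae inside these $\psi$ and inside $\Gamma_0$ are existential. Then $\Phi_0\wedge\Gamma_0$ is satisfied by a stochastic-update policy if and only if it is satisfied by a history-dependent policy. The algorithms of Theorem 2 and Corollary 1 thus apply to both models.*

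*Proof.* One direction is immediate. For the other, take a tame satisfying play. After a path $w$ of $\mathcal G$, let $\sigma$ choose each action with its conditional probability given $w$. Then $\sigma$ induces the same distribution on runs of $\mathcal G$.

Let $L(w)$ be the finite set of locations reachable along $w$. The future under $\sigma$ after $w$ is a mixture, with positive weights, of the futures from the locations in $L(w)$. Path formulae are monotone in their state subformulae. By induction, an existential formula that holds at some location of $L(w)$ therefore holds at $w$.

Consequently, the probabilities and frequencies in the specification can only increase, and the rewards are unchanged. Finally, by König's lemma, every run under $\sigma$ lifts to a run of the finitely branching play. This gives the conjuncts $\mathbf A\psi$. ∎

The results have the following limits.

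- *Memory.* The policies of Appendix B.3 use unbounded memory, as Example 3 requires. The time bounds concern the decision problem and the optimal value, and we claim no bound for writing down a policy.
- *Nesting.* If both restrictions on nested thresholds are removed, the logic contains PCTL. Satisfiability of PCTL is undecidable [Chodil and Kučera, 2025], so by the proof of Corollary 2 synthesis becomes undecidable too.

We leave open whether prefix-independence can be dropped while the guard $\mathbf{EX}$ is kept. The restriction imposed by a tight threshold could then expire, so the dimension argument would no longer bound the recursion.

## Appendix

## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

**Labels.** Let $\Sigma$ contain all state subformulae, all occurrences of conjunctions $\Gamma$ including $\Gamma_0$, and a fresh proposition $b_\psi$ for each threshold $\mathbf{Pr}_{\rhd q}\psi$. The proposition $b_\psi$ is a revocable prediction that the whole run satisfies $\psi$.

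A label $\Lambda\subseteq\Sigma$ is *consistent* with a state $s$ if its literals hold in $s$, it contains both conjuncts of each $\Phi\wedge\Phi'\in\Lambda$, and it contains a disjunct of each $\Phi\vee\Phi'\in\Lambda$.

Let $\bar\psi$ be the LTL formula over $\Sigma$ obtained from $\psi$ by reading its maximal state subformulae as propositions. It is monotone in these propositions. Take deterministic parity automata for

$$\theta_0=\bigwedge_{\mathbf A\psi\in\Sigma}\mathbf G\big((\mathbf A\psi)\to\bar\psi\big),\qquad
\theta_1=\bigwedge_{\mathbf P_{=1}\psi\in\Sigma}\mathbf G\big((\mathbf P_{=1}\psi)\to\bar\psi\big)\wedge\bigwedge_{b_\psi\in\Sigma}\big(\mathbf{GF}b_\psi\to\bar\psi\big).$$

Both formulae have size $O(n)$. Below, $e$ ranges over pairs of states of the two automata, $e_0$ is the initial pair, and $\Delta$ is the joint transition function.

**The arena.** There are *choice states* $(s,e)$ and *labelled states* $(s,e,\Lambda)$ with $\Lambda$ consistent with $s$.

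- From $(s,e)$, one deterministic action leads to each $(s,e,\Lambda)$ with $\Gamma_0\notin\Lambda$.
- From $(s,e,\Lambda)$, each $a\in\mathit{Act}(s)$ leads to $(s',\Delta(e,\Lambda))$ with probability $\delta(a)(s')$.

The initial states are the $(\hat s,e_0,\Lambda)$ with $\Phi_0,\Gamma_0\in\Lambda$. An action has the two priorities of the pair $e$ at its source, and $B$ contains all actions.

There is one reward coordinate per threshold. Actions at choice states earn $0$. For $\mathbf{Pr}_{\rhd q}\psi$, $\mathbf{SS}_{\rhd q}\Phi$ and $\mathbf{LRA}_{\rhd q}r$, the action $a$ at $(s,e,\Lambda)$ earns $2\cdot\mathbf 1[b_\psi\in\Lambda]$, $2\cdot\mathbf 1[\Phi\in\Lambda]$ and $2r(a)$, respectively. The factor $2$ compensates for the choice steps.

The target of $(s,e,\Lambda)$ imposes the bounds of all $\Gamma\in\Lambda$. Its obligations speak about the sequence of labels starting with $\Lambda$:

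- each $\mathbf E\psi\in\Lambda$ gives the existential obligation $\bar\psi$;
- each $\mathbf P_{>0}\psi\in\Lambda$ gives the positive obligation $\bar\psi$;
- each $\mathbf{EX}(\Phi\wedge\Gamma)\in\Lambda$ gives the existential obligation that the next label contains $\Phi$ and $\Gamma$.

Choice states have target $\mathbb R^k$ and no obligations. The size bounds follow from Section 2.1.

**Part 1.** Unfold a satisfying play into a tree. Label each node $h$ by the state subformulae and nested conjunctions $\Gamma$ that hold there. Add $\Gamma_0$ at the root, and add $b_\psi$ whenever $\mathbb P[\psi\mid h]>1/2$, where $\psi$ is evaluated on the run from the root. Inserting the automaton states and choice steps gives a play of the arena.

By Lévy's zero–one law, used for a similar purpose by Forejt and Krčál [2015], the prediction $b_\psi$ almost surely stabilizes to the truth value of $\psi$. Hence $\theta_1$ holds almost surely. Since the labels are true, $\theta_0$ holds on all runs and (S2) holds.

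Every location is on target, which gives (S3). Indeed, an $\mathbf{SS}$ coordinate is at least the limit inferior in its definition. An $\mathbf{LRA}$ coordinate is at least the expected limit inferior, by Fatou's lemma. A $\mathbf{Pr}$ coordinate at $h$ equals $\mathbb P[\psi\mid h]$. This is the probability of $\psi$ on runs from $h$ if $h$ is the root or $\psi$ is prefix-independent.

**Part 2.** Contract the choice steps of a tame solution to obtain a tame play of $\mathcal G$. We show by simultaneous induction that

- every state formula in the label of a location holds there, and
- every $\Gamma$ in the label of an on-target location holds there.

Boolean cases follow from consistency. By induction and monotonicity, $\bar\psi$ implies $\psi$ on every run. Each location is reached with positive probability, so $\theta_0$ and $\theta_1$ settle $\mathbf A\psi$ and $\mathbf P_{=1}\psi$. The obligations settle $\mathbf E\psi$ and $\mathbf P_{>0}\psi$. For $\mathbf{EX}(\Phi\wedge\Gamma)$, the obligation provides a successor labelled with $\Phi$ and $\Gamma$. Its sibling from (S3) has the same label and is on target.

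By tameness and bounded convergence, an $\mathbf{LRA}$ coordinate equals the expected average reward, and an $\mathbf{SS}$ coordinate is a lower bound on the frequency of its formula. A $\mathbf{Pr}$ coordinate at $\ell$ is at most $\mathbb P_\ell[\mathbf{GF}b_\psi]$. By $\theta_1$, this is at most $\mathbb P_\ell[\bar\psi]$ if $\ell$ is the root or $\bar\psi$ is prefix-independent. All thresholds are lower bounds, so the induction is complete. The root is on target and labelled with $\Phi_0$ and $\Gamma_0$. ∎

### A.2 Proof of Lemma 2

**(a)** Such a $D$ is an EC, and it is accepting because both parity conditions hold almost surely. Put

$$x^D_a=\operatorname*{Lim}_T\frac1T\sum_{t<T}\mathbb P[A_t=a,\ \mathrm{Inf}=D].$$

This vector vanishes outside $D\cap B$, and $|x^D|=\mathbb P[\mathrm{Inf}=D]$. For each state $s$, the variables $\mathbf 1[S_{t+1}=s]-\delta(A_t)(s)$ are bounded martingale differences, so their averages tend to $0$ almost surely. Integrating over the event $\mathrm{Inf}=D$ shows that $x^D$ is a flow.

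We record a consequence. The frequency vector of the root is $x=\sum_Dx^D$, and each such $D$ lies in exactly one $C\in\mathcal C$. Hence

$$x=\sum_{C\in\mathcal C}x|_C,\qquad x|_C\text{ is a flow on }C\cap B,\qquad \big|x|_C\big|=\lim_{t\to\infty}\mathbb P[S_t\text{ is in }C].\tag{3}$$

**(b)** Consider the memoryless policy that chooses actions in proportion to $x$. The normalized flow is stationary for it, so it is a convex combination of the stationary flows of irreducible classes. Draw a class with its weight, and reach it by playing uniformly in $D$.

In round $j=1,2,\dots$, follow the memoryless policy for $j$ steps. Then play uniformly in $D$ until every action of $D$ has been used and the state of interruption is reached again.

The lengths of these detours have uniformly exponential tails. By the Borel–Cantelli lemma, the $j$-th detour almost surely has length $O(\log j)$, so detours have frequency zero. The remaining steps form a trajectory of the irreducible chain, and the ergodic theorem gives the claim.

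**(c)** Take an admissible play from $u$ with frequency vector $x$. The vectors $(y_s)_s$ that extend to a non-negative solution of constraint 1 form a polyhedron, which is closed. It contains the distribution of $S_t$ for every $t$: let $y_a$ be the expected number of uses of $a$ before time $t$. It therefore contains a limit point of these distributions. By (3), this point and $x$ satisfy constraints 2–4.

Conversely, let $(x,y)$ satisfy the constraints. In state $s$, play $a$ or commit with probabilities proportional to $y_a$ and $y_s$. States where all these weights vanish are never reached.

The expected numbers of visits before commitment form the least non-negative solution of the balance equations of this chain. By constraint 1, the numbers $y_s+\sum_{a\in\mathit{Act}(s)}y_a$ also solve those equations. So commitment occurs almost surely, and it occurs at $s$ with probability at most $y_s$. Summing constraint 1 gives $\sum_sy_s=1$, so this probability is exactly $y_s$.

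After committing in $C$, use (b) with the flow $x|_C$. The resulting play is tame and admissible, and its frequency vector is $x$. Finally, $|x|=1$, so the polyhedron of values is bounded. ∎

### A.3 Proof of Lemma 3

Write Figure 1 as $Q=\{\xi\ge0\mid M\xi=b\}$, so that $Z=RQ$ for a matrix $R$. The set $\operatorname{ri}Q$ consists of the points of $Q$ with maximal support. Linear maps commute with relative interiors [Rockafellar, 1970, Theorem 6.6], so $\operatorname{ri}Z=R(\operatorname{ri}Q)$.

Let $Q_K=\{\xi\in Q\mid R\xi\in K\}$. Case (i) holds if and only if $Q_K$ is empty. Otherwise, compute points $\xi^\circ\in Q$ and $\xi^*\in Q_K$ of maximal support in their respective sets. This takes one linear feasibility problem per coordinate, possibly with strict inequalities, followed by averaging. Case (ii) holds if and only if the two supports agree.

In case (iii), the point $R\xi^*$ lies on the relative boundary of $Z$. Some $\lambda$ is therefore maximized there without being constant on $Z$, and it is strictly smaller at $R\xi^\circ\in\operatorname{ri}Z$. By linear programming duality and scaling, such a $\lambda$ is found by solving

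$$M^\top\zeta\ge R^\top\lambda,\qquad b\cdot\zeta=\lambda\cdot R\xi^*,\qquad\lambda\cdot R(\xi^*-\xi^\circ)=1$$

for $(\lambda,\zeta)$.

Every $\xi\in Q_K$ has its support inside that of $\xi^*$. Hence $\xi^*+\varepsilon(\xi^*-\xi)\in Q$ for small $\varepsilon>0$. Maximality at $\xi^*$ then forces $\lambda\cdot R\xi=\lambda\cdot R\xi^*$. ∎

### A.4 Proof of Lemma 4

First delete all actions having a successor $u$ with $\mathrm{Val}(H,u)=\emptyset$. No admissible play uses them. Let $\mathcal C$ refer to the resulting arena. For the states with admissible plays, compute

$$w(u)=\max\{\lambda\cdot z\mid z\in\mathrm{Val}(H,u)\}.$$

Playing an action $a\in\mathit{Act}(u)$ and continuing optimally shows that

$$\mathrm{loss}(a):=w(u)-\sum_{u'}\delta(a)(u')\,w(u')\ \ge0.$$

Considering a state of minimal $w$ in an EC now shows that $w$ is constant on that EC. For $C\in\mathcal C$ and a flow $x$ on $C\cap B$, Lemma 2(b) gives

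$$\mathrm{gap}_C(x):=w(C)\,|x|-\lambda\cdot r(x)\ \ge0.$$

Let $B'$ be the union, over all $C$, of the supports of these flows with gap zero. It is computed with one linear programme per action.

Every flow $x$ on $C\cap B'$ has gap zero. Indeed, a sum of zero-gap flows gives a zero-gap flow $x^*$ with support $C\cap B'$. For small $\varepsilon>0$, the vector $x^*-\varepsilon x$ is again a flow. Its gap is $-\varepsilon\,\mathrm{gap}_C(x)$ and must be non-negative.

Now take an admissible play from $u$ with frequency vector $x$. By (3), $\mathbb E[w(S_t)]$ converges to $\sum_Cw(C)\,\big|x|_C\big|$. Telescoping gives

$$w(u)-\lambda\cdot r(x)=\sum_{t\ge0}\mathbb E[\mathrm{loss}(A_t)]+\sum_{C\in\mathcal C}\mathrm{gap}_C(x|_C).$$

The play is thus optimal exactly when it uses only actions of loss zero and $x$ vanishes outside $B'$. Define $H^\lambda$ by keeping those actions and replacing $B$ by $B'$. ∎

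## B Proof of Correctness of Theorem 1

### B.1 Termination

Let $N(H)$ be the linear space of all $\lambda\in\mathbb R^k$ that are constant on $\mathrm{Val}(H,u)$ for each state $u$. The constant may depend on $u$.

Admissible plays of $(H_v)^\lambda$ project to admissible plays of $H$ with the same value. Hence $N(H)\subseteq N((H_v)^\lambda)$.

The vector $\lambda$ chosen in (T3) belongs to $N((H_v)^\lambda)$ by Lemma 4. It does not belong to $N(H)$, because it is not constant on $Z_v\subseteq\mathrm{Val}(H,v)$. So the dimension increases with each recursive call, and the depth is at most $k$. Each loop terminates because $\mu$ increases in a finite order.

We prove parts 1 and 2 together by induction on $k-\dim N(H)$. We may thus assume both for all recursive calls.

### B.2 Every state with a solution is returned

Let $W$ be the set of states from which there is a solution. Take the disjoint union of one solution from each of them.

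**Signatures.** For odd $i$, write $\ell\Rightarrow_i\ell'$ if some nonempty path from $\ell$ to $\ell'$ has largest $\pi_0$-priority $i$. By (S1), there is no infinite $\Rightarrow_i$-chain. We can therefore define ordinals

$$\rho_i(\ell)=\sup\{\rho_i(\ell')+1\mid\ell\Rightarrow_i\ell'\}.$$

Suppose a path from $\ell$ to $\ell'$ has largest priority $j\le i$. Every $\Rightarrow_i$-successor of $\ell'$ is then one of $\ell$. So $\rho_i(\ell')\le\rho_i(\ell)$, and the inequality is strict if $j=i$. For the tuples $\rho=(\rho_i)_i$, this gives $\rho(\ell')\prec_j\rho(\ell)$.

For $v\in W$, choose an on-target location $\ell_v$ over $v$ with lexicographically least $\rho$. In each coordinate, replace the ordinals $\rho_i(\ell_v)$, $v\in W$, by their ranks among the at most $|V|$ values that occur. This preserves all comparisons and yields measures $\mu^*(v)$. Put $\mu^*=\top$ outside $W$.

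We claim the following, where the empty path has largest priority $0$:

$$\text{if a path from }\ell_v\text{ has largest priority }j\text{ and ends over }u,\text{ then }\mu^*(u)\prec_j\mu^*(v).\tag{4}$$

This is clear for the empty path. Otherwise, replace the last transition by its sibling from (S3). The new path has the same actions and ends in an on-target location $\ell''$ over $u$. Thus $u\in W$ and $\rho(\ell_u)\le\rho(\ell'')\prec_j\rho(\ell_v)$, which proves (4).

**The invariant.** We show that $\mu\le\mu^*$ throughout the loop. Increments are by one step, so it suffices to show that $v$ passes all tests whenever $\mu\le\mu^*$ and $\mu(v)=\mu^*(v)\neq\top$.

Take the subplay rooted at $\ell_v$, and record in each location the largest priority seen so far. By (4) and $\mu\le\mu^*$, this play stays within $H_v$. It is therefore a solution of $H_v$ from $(v,0)$.

Conditions (S1) and (S2) give (T1). Condition (S2), together with Lemma 2(a) applied to the product with the obligation's automaton, gives (T2).

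The value of the solution lies in $Z_v\cap K_v$, which excludes case (i) of (T3). In case (iii), this value maximizes $\lambda$. By Lemma 4, the play is then a solution of $(H_v)^\lambda$, so the recursive call returns $(v,0)$.

The invariant follows, and every state of $W$ is returned.

### B.3 Every returned state has a tame solution

Fix the final $\mu$. Every returned state passes all tests, and all states of the local arenas lie over returned states. Call a returned state *open* if it passes (T3) by case (ii), and *closed* if it passes by case (iii). We construct one chain with a root $o_v$ for every returned $v$.

For closed $v$, the recursive call provides a tame solution of $(H_v)^\lambda$. Its projection is a tame solution of $H$. We include it unchanged, and call its root $o_v$ and its value $z_v$. Note that $z_v\in Z_v\cap K_v$.

For open $v$, choose any $z_v\in\operatorname{ri}Z_v\cap K_v$. The following steps make $z_v$ the value of $o_v$.

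**Step 1: Plans.** A *plan* for $v$ plays in $H_v$ from $(v,0)$ and may stop at times $t\ge1$. Its locations record its whole history. We use finitely many plans, of three kinds.

- *Vertex plans.* For each vertex of $Z_v$, take the play of Lemma 2(c).
- *Positive plans.* For each positive obligation, follow a path to the EC found in (T2), and stop on any deviation. On arrival, commit to that EC and use Lemma 2(b) with a flow that vanishes outside $B$.
- *Existential plans.* For each existential obligation, follow the run found in (T1), and stop on any deviation.

Fix a small $\varepsilon>0$. To each vertex plan and each positive plan, add deadlines $0<T_0<T_1<\cdots$. The plan stops if it has not committed before $T_0$, or if it fails to use every action of its EC in some window $[T_j,T_{j+1})$.

Unless it stops on a deviation, the plan almost surely commits and then uses all actions of its EC infinitely often. We can therefore choose the deadlines one after another so that the total probability of missing one is at most $\varepsilon$.

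Now every infinite run of a plan satisfies $\pi_0$. Every infinite run of a positive or existential plan also satisfies its obligation.

**Step 2: Handing over.** Put $\eta_t=1/2$ for existential plans and $\eta_t=\varepsilon2^{-t-1}$ for the others. For each location $\ell$ of a plan at time $t\ge1$, lying over a state $u$ of $H$, make two changes.

- **(H1)** Redirect the transition entering $\ell$ to $o_u$. Do so with probability $1$ if the plan stops at $\ell$, and with probability $\eta_t$ otherwise.
- **(H2)** If the plan does not stop at $\ell$, then with probability $\eta_t$ the location $\ell$ uses the transition distribution of $o_u$ instead of its own.

Both changes preserve (1). In either case we say that the plan *hands over* to $u$, and the future is then distributed as from $o_u$. A vertex plan hands over with probability at most $2\varepsilon$. For small $\varepsilon$, each positive plan continues forever with positive probability.

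**Step 3: Exact weights.** Let $\tau$ be the time at which a plan hands over. Define the *nominal value* of the plan as

$$\mathbb E\Big[\mathbf 1_{\tau=\infty}\lim_{T\to\infty}\frac1T\sum_{t<T}r(A_t)\Big]+\sum_u\mathbb P[\text{the plan hands over to }u]\cdot z_u.$$

Every nominal value lies in $Z_v$. To see this, suppose the plan hands over at a state $(u,i)$ of $H_v$. By Lemma 2(c), $H_u$ has a tame admissible play from $(u,0)$ with value $z_u$. By (2), replacing each state $(u',j)$ with $(u',\max(i,j))$ turns it into a play of $H_v$ from $(u,i)$. Appending these plays to the plan gives an admissible play of $H_v$, because existential plans hand over almost surely. The value of this play is the nominal value.

Choose $c>0$ such that $Z_v$ contains the ball of radius $c$ around $z_v$ within its affine hull. The nominal value of a vertex plan is within $O(\varepsilon)$ of its vertex, and we take $\varepsilon$ so small that this distance is at most $c/2$. Comparing support functions shows that the convex hull of these nominal values contains the ball of radius $c/2$ around $z_v$ in the same affine hull.

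The nominal values of the other plans also lie in $Z_v$. Hence $z_v$ is in the relative interior of the convex hull of all nominal values. It is therefore a convex combination of all of them with strictly positive weights. This also holds when $Z_v$ is a single point.

Define the distribution of $o_v$ as the mixture, with these weights, of the first steps of the plans. The definition is not circular: (H2) is not applied at time $0$, and nominal values do not depend on the weights.

**Step 4: Verification.** Cut each run into segments at its hand-overs. A segment follows either a plan or the solution of a closed state, and in the latter case it is infinite.

*Tameness and admissibility.* The chain is finitely branching. From each of the finitely many open roots, the probability of never handing over is positive. Almost every run therefore has finitely many segments.

Its last segment almost surely follows a vertex plan, a positive plan or the solution of a closed state. In each case, almost surely both parity conditions hold, and the action frequencies converge and vanish outside $B$.

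*Values.* For open $v$, let $\Pi_{vu}$ be the probability that the first hand-over from $o_v$ occurs and goes to $u$. Let $g_v$ be the contribution to $\mathrm{val}(o_v)$ of the runs that never hand over. Then

$$\mathrm{val}(o_v)=g_v+\sum_u\Pi_{vu}\,\mathrm{val}(o_u)$$

for open $v$, while $\mathrm{val}(o_v)=z_v$ for closed $v$. All row sums of $\Pi$ are less than $1$, so this system has a unique solution. By Step 3, the vectors $z_v$ solve it. Thus $\mathrm{val}(o_v)=z_v$, and every root is on target.

*(S1).* A run with finitely many segments satisfies $\pi_0$ because its last segment does. Consider a run with infinitely many segments. Each of them is nonempty and leads, in some $H_v$, from $(v,0)$ to a state $(u,j)$. Here $j$ is its largest priority and $\mu(u)\prec_j\mu(v)$.

Suppose the largest priority $i$ occurring infinitely often is odd. Eventually all segments have $j\le i$, and infinitely many have $j=i$. The measures at the cuts, with indices below $i$ discarded, then eventually never increase and decrease infinitely often. This is impossible.

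*(S2).* The included solutions satisfy (S2) already. An open root meets its obligations because every positive and existential plan has positive weight. Any other location $\ell$ belongs to a plan. If $\ell$ lies over $u$, then (H2) gives $P(\ell)\ge\eta_tP(o_u)$. So every action sequence possible from $o_u$ is possible from $\ell$, and every language with positive probability from $o_u$ has positive probability from $\ell$.

*(S3).* By (H1), each transition of a plan into a state $u$ has a sibling entering $o_u$, which is on target. Transitions within the included solutions have siblings already. Transitions copied by (H2) are copied together with their siblings.

The part of the chain reachable from $o_v$ is therefore a tame solution from $v$. ∎
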